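# Deterministic Algorithms for Min-TSP with Many Objectives

Claude

*Autonomous unpublished manuscript*

We study the multi-criteria minimum traveling salesman problem (Min-TSP) when the number $k$ of objective functions is part of the input. Given a budget for every objective, our algorithms either certify that no tour meets all budgets or find a tour that exceeds each budget by a factor depending only on $k$. They are deterministic and run in polynomial time, also with respect to $k$.

For the asymmetric TSP, the factor is $O(\log k)$. This holds even without the triangle inequality if vertices may be visited repeatedly. For the symmetric TSP with triangle inequality, the factor is $O(\log\log k)$, and we show that some factor $\Omega(\log\log k/\log\log\log k)$ is NP-hard to achieve. Both algorithms use a recent polynomial-time construction of thin spanning trees as a subroutine.

## 1 Min-TSP with Many Objectives

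An instance of *$k$-Min-ATSP* consists of a complete directed graph $G=(V,E)$ with $n\ge 2$ vertices and weights $w_1,\dots,w_k:E\to\mathbb Q_{\ge0}$, each of which satisfies the triangle inequality. A *tour* is a Hamiltonian cycle. The undirected variant is *$k$-Min-STSP*. We write $w=(w_1,\dots,w_k)$ and compare vectors componentwise.

We also consider *$k$-Min-Walk*. Here $G$ is an arbitrary directed multigraph, the weights are arbitrary non-negative rationals, and a tour is a closed walk through all vertices. This generalizes $k$-Min-ATSP, because a walk can be shortcut in all objectives at once.

If $k$ is unbounded, even approximate Pareto curves can be exponentially large. We therefore ask for one point at a time. An *$\alpha$ approximation algorithm* receives budgets $B\in\mathbb Q_{\ge0}^k$. It either returns a tour $H$ with $w(H)\le\alpha B$ or correctly reports that no tour satisfies $w(H)\le B$. Such an algorithm also approximates $\min_H\max_i w_i(H)$ by binary search. For constant $k$, running it on a geometric grid of budgets gives a $2\alpha$-approximate Pareto curve in polynomial time [24].

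By repeating objectives, we assume $k\ge16$. All constants hidden in $O(\cdot)$ are absolute.

### 1.1 Previous Work

For constant $k$, there is a $2+\varepsilon$ approximation for $k$-Min-STSP [20] and a randomized $\log n+\varepsilon$ approximation for $k$-Min-ATSP [19]. The running-times are exponential in $k$.

Manthey [18] asked for a deterministic algorithm for $k$-Min-ATSP that does better than adding up the objectives, which loses a factor of $k$. Since the single-criterion ATSP now has constant-factor approximations [25, 27], this trivial method gives $O(k)$.

Two randomized bounds hold for unbounded $k$. The sampling algorithm of Goemans et al. [12], combined with a Chernoff bound, gives $O(\log n+\log k)$ for $k$-Min-Walk. The spanning tree rounding of Chekuri et al. [8] gives $O(\log k/\log\log k)$ for $k$-Min-STSP. Taziki and Vakilian [26] obtained $O(\log k)$ for undirected connectivity augmentation.

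Ratios of $O(\log^{1-\varepsilon}k)$ are impossible for selecting one item from each of several groups [14], unless NP has quasi-polynomial algorithms. A similar bound is known for spanning trees [15]. These results concern weights without the triangle inequality.

| variant | known for unbounded $k$ | new (deterministic) | hardness |
|---|---|---|---|
| Min-Walk | $O(k)$; randomized $O(\log n+\log k)$ | $O(\log k)$ | $\log^{1-\varepsilon}k$, from [14] |
| Min-ATSP | $O(k)$; randomized $O(\log n+\log k)$ | $O(\log k)$ | $\Omega\big(\frac{\log\log k}{\log\log\log k}\big)$, new |
| Min-STSP | randomized $O\big(\frac{\log k}{\log\log k}\big)$ | $O(\log\log k)$ | $\Omega\big(\frac{\log\log k}{\log\log\log k}\big)$, new |

Table 1: Approximation ratios when $k$ is part of the input.

### 1.2 New Results

We give an $O(\log k)$ approximation for $k$-Min-Walk, and hence for $k$-Min-ATSP (Section 3). This improves exponentially on adding up the objectives, and neither randomness nor a dependence on $n$ is needed. For $k$-Min-Walk, the exponent of $\log k$ is optimal under the assumption of [14]. For $k$-Min-ATSP, a gap remains.

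For $k$-Min-STSP, we achieve $O(\log\log k)$ and prove that this is optimal up to a factor of $O(\log\log\log k)$ unless $\mathrm P=\mathrm{NP}$ (Section 4).

Both algorithms rest on a method for finding thin spanning trees that respect $k$ budgets (Section 2). It uses the thin tree algorithm from the recent preprint [22] and a theorem of Anari and Oveis Gharan [1]. Our constants are large, and we claim no improvement for small fixed $k$.

## 2 Thin Trees with Budgets

A thin tree need not be cheap in all objectives at once. Our plan is to sparsify a fractional solution until its *entire support* is cheap, while keeping it connected and keeping its cuts small. Any thin tree in that support will then do.

Let $G=(V,E)$ be a loopless multigraph, and ignore edge directions for now. Fix a vertex $v_0$. A *cut* is a non-empty set $S\subseteq V\setminus\{v_0\}$. For $x\in\mathbb R^E_{\ge0}$, let $x[S]$ be the total value of the edges with exactly one end in $S$. We call $x$ *connected* if $x[S]\ge1$ for all cuts. A vector $y$ is *$\gamma$-thin* for $x$ if $y[S]\le\gamma x[S]$ for all cuts. We identify edge sets with their incidence vectors and write $c(x)=\sum_e c(e)x_e$. If $x$ is connected, then $2x$ dominates a point of the spanning tree polytope (Nash-Williams and Tutte), and such a point can be computed in polynomial time.

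Let $b_e$ be the signed incidence vector of $e$ with the coordinate $v_0$ deleted, and let $L_x=\sum_e x_eb_eb_e^T$. Thus $1_S^TL_x1_S=x[S]$. For $M\succ0$, let $R_M(e)=b_e^TM^{-1}b_e$. Note that $R_M(e)\le t$ if and only if $b_eb_e^T\preceq tM$.

We need three known results.

**Theorem 2.1** (OpenAI [22]). *There are an integer $C_0$ and a deterministic polynomial-time algorithm that, given a $\kappa$-edge-connected multigraph with multiplicities in binary, finds a spanning tree containing at most a $C_0/\kappa$ fraction of every cut.*

By clearing denominators, we can thus find a $C_0$-thin tree in the support of any connected rational vector.

A *hierarchy* is a laminar family that contains $V$ and all singletons. For a member $A\ne V$ with parent $A^*$, let $O(A)$ be the set of edges between $A$ and $A^*\setminus A$, and let $\delta(A)$ be the set of all edges leaving $A$.

**Theorem 2.2** (Anari, Oveis Gharan [1, Theorem 3.5], with $\lambda=1/4$). *Consider a multigraph $H$ and a hierarchy in which every member induces an $h$-edge-connected subgraph, $h\ge2$, and $|O(A)|\ge|\delta(A)|/4$ for all $A\ne V$. Then there is a matrix $X\succ0$ with $1_S^TX1_S\le|\delta(S)|$ for all cuts such that the average of $R_X$ over each $O(A)$ is at most $\operatorname{polylog}(h)/h$.*

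In [1], $X$ is indexed by all of $V$. Deleting the row and column of $v_0$ does not increase $R_X(e)=\max_z(2b_e^Tz-z^TXz)$.

**Theorem 2.3** (Asadpour et al. [2]). *Given a rational point $z$ of the spanning tree polytope, one can compute in deterministic polynomial time weights $\lambda$, positive exactly on $\operatorname{supp}z$, with $\lambda_eR_{L_\lambda}(e)\le2z_e$ for all $e$.*

Throughout this section, $c_1,\dots,c_k:E\to[0,\tau]$ are weights, $0<\tau\le1$, and $\Lambda=\ln(4k)$.

Our first lemma is the sparsification step. It uses the barrier method of Batson et al. [5] in the online form of Cohen et al. [9]. As in [23], one system of vectors controls the cuts and a second one certifies connectivity. The additional ingredient is a determinant potential that bounds the cost of the support.

**Lemma 2.4.** *Let $u$ be connected, $M\succ0$, $Q\ge1$, and $q\ge Qu$, with $u_eR_M(e)\le q_e$ for all $e$. In polynomial time, we can compute $y\ge0$ with $\operatorname{supp}y\subseteq\operatorname{supp}u$ such that*

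1. *$16y$ is connected and $L_y\preceq M+2L_u$,*
2. *$c_i(y)\le2c_i(u)+2\tau\Lambda/Q$ for all $i$, and*
3. *$c_i(\operatorname{supp}y)=O(c_i(q)+\tau\Lambda)$ for all $i$.*

*Proof.* Theorem 2.3 gives weights $\lambda$ with $L_\lambda\succ0$ and $\lambda_eR_{L_\lambda}(e)\le4u_e$. Let $v_e^1=\sqrt{u_e}\,b_e$ and $v_e^2=\sqrt{\lambda_e}\,b_e$. Initialize $M^1=M$ and $M^2=L_\lambda/4$.

We first describe a random process that handles the edges of $\operatorname{supp}u$ one by one. For the current edge $e$, let $\alpha_e^j=(v_e^j)^T(M^j)^{-1}v_e^j$ and $\bar\alpha^j_e=\min\{1,\alpha^j_e\}$. Let $p_e$ be the smallest power of two that is at least $\min\{1,\max\{q_e,8\alpha_e^1,8\alpha_e^2\}\}$. Set $\xi_e=1/p_e$ with probability $p_e$, and $\xi_e=0$ otherwise. Put $y_e=\xi_eu_e$ and update
$$M^1\leftarrow M^1+(2-\xi_e)v_e^1(v_e^1)^T,\qquad M^2\leftarrow M^2+(\xi_e-\tfrac12)v_e^2(v_e^2)^T.$$

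Omitting indices, each update adds $\eta vv^T$, where $\mathbb E\eta\in\{\frac12,1\}$. If $p=1$, then $\eta$ is deterministic and positive. If $p<1$, then $|\eta|\le1/p$, $\mathbb E\eta^2\le1/p$, and $\alpha\le p/8$. Hence both matrices stay positive definite. Moreover,
$$\mathbb E\,\frac1{1+\eta\alpha}\le1-\frac{\bar\alpha}3.\tag{1}$$
For $p=1$, this follows from $\eta\ge\frac12$. For $p<1$, we use $\frac1{1+z}\le1-z+\frac87z^2$ for $z\ge-\frac18$, which gives the bound $1-\alpha/2+\alpha/7$.

*Property 1.* At the end, $M^1\succ0$ yields $L_y\preceq M+2L_u$. Similarly, $M^2\succ0$ yields $\sum_{e\in\delta(S)}\xi_e\lambda_e\ge\lambda[S]/4$. Every $e\in\delta(S)$ has $R_{L_\lambda}(e)\ge1/\lambda[S]$, so $u_e\ge\lambda_e/(4\lambda[S])$. Thus $y[S]\ge1/16$. This holds for every outcome of the process.

*Potentials.* Fix $i$ and let $t_e=c_i(e)/\tau\in[0,1]$. For $j\in\{1,2\}$, let $W^j=\sum t_fv_f^j(v_f^j)^T$, summed over the unprocessed edges $f$. Let
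$$\Phi^j=\det(M^j+W^j)/\det M^j.$$
By the matrix determinant lemma, processing $e$ multiplies $\Phi^j$ by
$$\frac{1+(\eta-t_e)\beta}{1+\eta\alpha},\qquad\text{where }\beta=v^T(M^j+W^j)^{-1}v\in[0,\alpha].$$
The expectation of this factor is affine in $\beta$. At $\beta=0$, it is at most $1-\bar\alpha/3$ by (1). At $\beta=\alpha$, it is at most $1-t_e\alpha/(1+\alpha)$ by Jensen's inequality. Hence it is always at most $1-t_e\bar\alpha/3$.

With products taken over the processed edges, consider the four quantities
$$\frac{\Phi^j}{\Phi^j_{\rm start}}\prod_e\Big(1-\frac{t_e\bar\alpha_e^j}3\Big)^{-1}\ (j=1,2),\qquad\prod_e\frac{1+t_e\mathbf 1_{\xi_e>0}}{1+t_ep_e},\qquad\prod_e\frac{1+Qt_ey_e}{1+Qt_eu_e}.$$
They are positive, start at 1, and do not increase in expectation. We derandomize the process by always choosing a value of $\xi_e$ that does not increase the sum of all $4k$ quantities. At the end, each of them is at most $4k$. Since every $p_e$ is a power of two and at least $\min\{1,q_e\}$, all numbers have polynomial size.

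*Property 3.* At the end, $\Phi^j=1$. At the start, $\ln\Phi^j\le\operatorname{tr}((M^j)^{-1}W^j)\le16\,t(q)$. Thus $\sum_et_e\bar\alpha_e^j\le3\Lambda+48\,t(q)$. Since $p_e\le2(q_e+8\bar\alpha_e^1+8\bar\alpha_e^2)$, we get $t(p)=O(t(q)+\Lambda)$. The third quantity gives $t(\operatorname{supp}y)\ln2\le t(p)+\Lambda$.

*Property 2.* Edges with $p_e=1$ have $y_e=u_e$ and contribute a factor of 1 to the fourth quantity. The other edges have $Qt_ey_e\le1$. Summing over the latter, we get $\frac Q2\sum t_ey_e\le Q\sum t_eu_e+\Lambda$. □

Next we show that suitable $u$ and $M$ exist. The hierarchy in the proof expands only up to a size polynomial in $D$, in the spirit of sublinear expanders [16]. This avoids any dependence on $n$.

**Lemma 2.5.** *There is a function $\ell(D)=\operatorname{polylog}(D)$ with the following property. For every connected $y$ and every integer $D\ge16$, there are a connected $u\le32y$ and a matrix $M\succ0$ such that $1_S^TM1_S\le64y[S]$ for all cuts and $u_eR_M(e)\le\ell(D)(y_e+1/D)$ for all edges.*

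*Proof.* First, let $H$ be a $D$-edge-connected multigraph. Choose $J=O(\log D)$ with $2^J\ge16JD$, and let
$$g(a)=\frac14\Big(\min\{a,D\}+\frac1J\sum_{j=0}^{J-1}\min\{a,2^jD\}\Big).$$

We build a hierarchy by repeated contraction, deleting loops. In the current graph, let $\operatorname{vol}$ denote the sum of degrees. Choose an inclusion-minimal non-empty vertex set $U$ with $|\delta(U)|\le g(\operatorname{vol}U)$, and contract it. The whole vertex set satisfies this inequality. No singleton does, since $g(a)\le a/2$.

Consider a partition of $U$ into non-empty sets $U_1,U_2$ with volumes $a\le b$. Note that $a\ge D$. By minimality,
$$2|E(U_1,U_2)|=|\delta(U_1)|+|\delta(U_2)|-|\delta(U)|>g(a)+g(b)-g(a+b).$$
The difference $\min\{a,\theta\}+\min\{b,\theta\}-\min\{a+b,\theta\}$ is non-negative, and it equals $\theta$ if $\theta\le a$. Hence
$$|E(U_1,U_2)|\ge D/8\qquad\text{and}\qquad|E(U_1,U_2)|\ge\min\{a/(16J),\,D^2\}.\tag{2}$$

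Now let $v\in U$ have degree $d$, with $d'$ edges going to $U\setminus\{v\}$. Since $g$ is $\frac12$-Lipschitz, minimality gives
$$|\delta(U)|+2d'-d=|\delta(U\setminus\{v\})|>g(\operatorname{vol}U)-d/2\ge|\delta(U)|-d/2.$$
Thus $d'>d/4$.

If a vertex set splits a member $A$ of the hierarchy, then it splits some minimal member inside $A$. Its boundary within $A$ therefore contains an edge set $E(U_1,U_2)$ as in (2). So Theorem 2.2 applies with $h=\lfloor D/8\rfloor$. It yields a matrix $X$ whose averages are at most some $\theta_0=\operatorname{polylog}(D)/D$.

Call an edge *bad* if $R_X(e)>32J\theta_0$. By Markov's inequality, $E(U_1,U_2)$ contains at most $a/(32J)$ bad edges. By (2), it has at least $D^2$ edges or at least $D/16$ edges that are not bad. Let $u^H$ be $1/D$ on bad edges and 1 on all others, and let $M^H=X+L_H$. Then $u^H[S]\ge D/16$ and $1_S^TM^H1_S\le2|\delta(S)|$ for all cuts. Since $R_{M^H}(e)\le\min\{R_X(e),1\}$, we also have $u^H_eR_{M^H}(e)\le\ell_0/D$ for some $\ell_0=\operatorname{polylog}(D)$.

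Finally, let $z\le2y$ lie in the spanning tree polytope. The intersection of an integral base polytope with an integral box is integral. So $Dz$ is a convex combination of integral vectors $m\le\lceil Dz\rceil$, each of which describes a $D$-edge-connected multigraph $H$. After summing $u^H$ over parallel copies, we have $u^H\le m$ and
$$u_e^Hb_eb_e^T\preceq\ell_0\,(2y_e+1/D)\,M^H.$$
This condition is linear in $(u^H,M^H)$. We take the convex combination of these pairs, multiply it by $16/D$, and set $\ell=2\ell_0$. □

We do not know how to check the cut constraints on $M$ efficiently. Instead, we look for a violated constraint only when the rounding fails. Let $C_1=8000$. A *tester for $y$* is a polynomial-time algorithm that, given $y'$, either accepts or returns a cut $S$ with $y'[S]>C_1y[S]$.

**Lemma 2.6.** *Let $y$ be connected, with $c_i(y)\le\gamma$ and $c_i(\operatorname{supp}y)\le\gamma D$ for all $i$, where $\gamma\ge1$ and $D\ge16$ is an integer. Given a tester for $y$, we can compute in polynomial time a connected $y'$ that the tester accepts, with $\operatorname{supp}y'\subseteq\operatorname{supp}y$ and*
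$$c_i(y')=O(\gamma),\qquad c_i(\operatorname{supp}y')=O\big(\gamma\,(\ell(D)+\tau\Lambda)\big)\qquad\text{for all }i.$$

*Proof.* Restrict $E$ to $\operatorname{supp}y$. We may assume $\ell(D)\ge1$. Let $Q=\lceil\ell(D)+\tau\Lambda\rceil$ and $q_e=100Q(y_e+1/D)$. Let $\mathcal K$ be the convex set of pairs $(u,M)$, with $M$ symmetric, such that
$$0\le u\le100y,\quad u\text{ is connected},\quad u_eb_eb_e^T\preceq q_eM\ \text{ for all }e,\quad1_S^TM1_S\le300y[S]\ \text{ for all }S.$$
The second and third conditions imply $M\succeq L_u/\sum_eq_e\succeq2^{-\rm poly}I$, where poly is polynomial in the input size. The singleton cuts make $\mathcal K$ bounded. If $(u,M)$ is the pair from Lemma 2.5, then $\mathcal K$ contains a ball of radius $2^{-\rm poly}$ around $(2u+\sigma y,4M)$ for a suitable $\sigma=2^{-\rm poly}$.

We run the ellipsoid method on $\mathcal K$. Given a query point, we separate over the first three conditions in polynomial time. If they hold, we apply Lemma 2.4, let $y'$ be 16 times its output, and call the tester. If the tester returns a cut $S$, then
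$$8000\,y[S]<y'[S]\le16\,\big(1_S^TM1_S+200\,y[S]\big).$$
So $S$ gives a violated constraint of $\mathcal K$. Because of the ball, the tester must accept after polynomially many queries. The bounds on $y'$ follow from Lemma 2.4 and $c_i(q)\le200Q\gamma$. □

To get started, we need a vector whose support has cost $O(k)$. We use the following operation, which we call *pruning*. Suppose that $y$ is given as a convex combination of non-negative integral vectors. By Carathéodory's theorem, we can reduce it to $k+1$ of these vectors without changing any $c_i(y)$. We then discard all coefficients below $1/(2k+2)$ and normalize. The result $y'$ satisfies $c_i(y')\le2c_i(y)$ and $c_i(\operatorname{supp}y')\le(2k+2)c_i(y')$.

**Lemma 2.7.** *Let $x$ be connected with $c_i(x)\le1$ for all $i$. In polynomial time, we can compute a connected $y_0$ in $\operatorname{supp}x$ that is $4C_0$-thin for $x$ and satisfies $c_i(y_0)=O(1)$ and $c_i(\operatorname{supp}y_0)=O(k)$.*

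*Proof.* Let $N$ be the least multiple of $16C_0$ with $N\ge2|E|$. Take $\lfloor Nx_e\rfloor$ copies of each edge $e$. Every cut $S$ then has between $Nx[S]/2$ and $Nx[S]$ edges.

As long as every cut retains $Nx[S]/4$ edges, Theorem 2.1 gives a tree that is $4C_0$-thin for $x$. We can therefore remove $N/(16C_0)$ such trees, one after the other. Their average is at most $16C_0x$. Pruning it gives $y_0$. □

> **Algorithm 1:** CheapTree$(x,c,\tau)$
> 1. compute $y_0$ according to Lemma 2.7
> 2. **for** $j=0,1,2$ **do** compute $y_{j+1}$ from $y_j$ according to Lemma 2.6
> 3. return a spanning tree $T\subseteq\operatorname{supp}y_3$ that is $C_0$-thin for $y_3$

**Theorem 2.8.** *Let $x$ be connected, and let $c_1,\dots,c_k:E\to[0,\tau]$ with $\tau\le1$ and $c_i(x)\le1$. With suitable testers, Algorithm 1 computes in polynomial time a spanning tree $T\subseteq\operatorname{supp}x$ with*
$$c_i(T)=O(\tau\log k+\log\log k)\qquad\text{for all }i.$$
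*In addition, we can achieve either one of the following.*

1. *For an explicitly given list $\mathcal S$ of cuts, $T[S]=O(x[S])$ for all $S\in\mathcal S$.*
2. *If the edges are directed and $x$ is a circulation, we obtain $f\ge0$ such that $T+f$ is a circulation and $c_i(f)=O(1)$ for all $i$.*

*Proof.* Let $\beta=\tau\log k+\log\log k$. All four vectors satisfy $c_i(y_j)=O(1)$. By Lemma 2.6, the bound on $c_i(\operatorname{supp}y_j)$ improves from $O(k)$ to $(\log k)^{O(1)}$, then to $\beta^{O(1)}$, and finally to $O(\beta)$. Thus $c_i(T)=O(\beta)$.

For Property 1, each tester simply checks all cuts in $\mathcal S$.

For Property 2, we use Hoffman's circulation theorem. Given a circulation $z\ge0$, a vector $y'\ge0$, and a number $\gamma$, a maximum flow computation finds one of the following:

- a vector $f$ with $0\le f\le2\gamma z$ such that $y'+f$ is a circulation, or
- a cut with $y'[S]>\gamma z[S]$.

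Here we use that $z$ sends $z[S]/2$ across $S$ in each direction.

We maintain circulations $z_j\ge y_j$ with $c_i(z_j)=O(1)$. Since $y_0$ is $4C_0$-thin for $x$, we obtain $z_0$ in this way. The tester for $y_j$ performs the computation above with $z=z_j$ and $\gamma=C_1$. A returned cut satisfies $y'[S]>C_1y_j[S]$, as required. Otherwise, the tester accepts, and we set $z_{j+1}=y'+f$. Finally, $T$ is $C_0$-thin for $z_3$, which gives $f\le2C_0z_3$. □

## 3 Min-ATSP

Theorem 2.8 gives a cheap tree and a fractional flow that balances it. It remains to round the flow. Doing this directly can ruin an objective, since an entire long path may have to be rounded in the same direction. We therefore cut such paths into pieces, round the pieces to multiples of $1/K$ with $K=O(\log k)$, and let the tree absorb the imbalance. After that, *every* integral rounding is cheap.

The following lemma controls the imbalance. It combines the block argument for the discrepancy of permutations [6] with a deterministic walk in the style of Bansal [3] and Bansal et al. [4].

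**Lemma 3.1.** *Let $\psi^0\in[0,1]^m$ and $a_1,\dots,a_k\in[-1,1]^m$, and let two linear orders of $\{1,\dots,m\}$ be given. In polynomial time, we can compute $\psi\in\{0,1\}^m$ such that the sum of $\psi-\psi^0$ over any prefix of either order is $O(\log 2m)$ in absolute value, and*
$$a_i^T(\psi-\psi^0)\le\sum_pa_i(p)^2\psi^0_p(1-\psi^0_p)+O(\log k)\qquad\text{for all }i.$$

*Proof.* Let $\theta=1/8$, and define
$$F_i(\psi)=\theta a_i^T\psi+\theta\sum_pa_i(p)^2\psi_p(1-\psi_p),\qquad E_i=e^{F_i(\psi)-F_i(\psi^0)},\qquad\Phi=\sum_iE_i.$$
We start at $\psi^0$ and move only fractional coordinates. Let $m'$ be their current number.

The walk proceeds in phases, and a phase ends when $m'$ has halved. At the start of a phase, we split the fractional coordinates into consecutive blocks of 32 in each of the two orders. The last block may be smaller. All block sums are kept fixed during the phase. Hence a prefix sum changes by at most 32 per phase.

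Suppose that $m'\ge8$. Let $U$ be the space of directions that move only fractional coordinates, preserve the block sums, and are orthogonal to $\psi$. There are at most $m'/8+3$ constraints, so $\dim U\ge m'/2$. The second derivative of $\Phi$ in direction $v$ is
$$v^TNv-2\theta\sum_pd_pv_p^2,\qquad\text{where }N=\sum_iE_i\nabla F_i\nabla F_i^T\text{ and }d_p=\sum_iE_ia_i(p)^2.$$
Note that $N_{pp}\le4\theta^2d_p$.

We claim that this form is not positive definite on $U$. Otherwise, there is an $\varepsilon>0$ with $v^TNv>2\theta\sum_p(d_p+\varepsilon)v_p^2$ for all non-zero $v\in U$. Sum $v^TNv$ over a basis of $U$ that is orthonormal for the weights $d_p+\varepsilon$. The sum exceeds $\theta m'=m'/8$. But it is at most $\sum_pN_{pp}/(d_p+\varepsilon)\le m'/16$, where $p$ ranges over the fractional coordinates. This is a contradiction.

So we can choose a unit vector $v\in U$ along which the second derivative and, after a change of sign, the first derivative are non-positive. We move by $\eta$ in direction $v$, stopping earlier if a coordinate reaches 0 or 1. By Taylor's theorem, $\Phi$ grows by a factor of at most $1+O(\eta^3m^{3/2})$. A full step increases $\|\psi\|^2$ by $\eta^2$, so there are at most $m/\eta^2+m$ steps. If $\eta$ is a small constant times $m^{-3}$, then $\Phi\le2k$ throughout.

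When $m'<8$, we round the remaining coordinates arbitrarily. The bound on $a_i^T(\psi-\psi^0)$ follows from $E_i\le2k$. Polynomially many bits of precision suffice, since exponentially small errors per step affect neither bound. □

**Lemma 3.2.** *Let $G$ be a directed multigraph with weights $w_1,\dots,w_k:E\to[0,1]$. Let $T$ be a spanning tree, and let $f\ge0$ be such that $2T+f$ is a circulation and $w_i(f)=O(1)$ for all $i$. In polynomial time, we can compute an integral circulation $h\ge T$ with $w_i(h)\le3w_i(T)+O(\log k)$ for all $i$.*

*Proof.* The net outflow of $f$ at every vertex is an integer. By total unimodularity, we can write $f$ as a convex combination of non-negative integral vectors with the same net outflows. After pruning, we may assume $w_i(\operatorname{supp}f)=O(k)$.

Next, we replace $f$ by a vertex of the polytope of all vectors between $\lfloor f\rfloor$ and $\lceil f\rceil$ that have the same net outflows and the same $k$ weights. The fractional edges now form a graph whose cycle space has dimension at most $k$, and no vertex has degree one in this graph. So it splits into at most $3k$ undirected trails whose inner vertices have degree two. Along each trail, the forward edges have a common fractional part $\varphi$, and the backward edges have fractional part $1-\varphi$.

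We cut the trails greedily into *pieces* of weight at most 1 in every objective. Two consecutive pieces together have weight more than 1 in some objective. So the number of pieces is
$$m\le3k+2\sum_iw_i(\operatorname{supp}f)=O(k^2).$$
Let piece $p$ lead from $s_p$ to $t_p$, with forward edges $p^+$, backward edges $p^-$, and value $\varphi_p$. Increasing $\varphi_p$ by $\Delta$ changes the net outflow only at $s_p$ and $t_p$, by $\Delta$ and $-\Delta$. It changes the $i$-th weight by $\Delta a_i(p)$, where $a_i(p)=w_i(p^+)-w_i(p^-)$.

Root $T$ and number the vertices in depth-first order. Sort the pieces once by $s_p$ and once by $t_p$. Let $K=\lceil C\log k\rceil$ for a large constant $C$, and let $\psi_p^0$ be the fractional part of $K\varphi_p$. We apply Lemma 3.1 and replace $\varphi_p$ by $(\lfloor K\varphi_p\rfloor+\psi_p)/K$. This yields a vector $f'\ge0$ whose entries are multiples of $1/K$.

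Since $\psi_p^0\le K\varphi_p$ and $1-\psi_p^0\le K(1-\varphi_p)$, we have
$$\sum_pa_i(p)^2\psi_p^0(1-\psi_p^0)\le K\sum_p\big(w_i(p^+)\varphi_p+w_i(p^-)(1-\varphi_p)\big)\le Kw_i(f).$$
Therefore, $Kw_i(f')\le2Kw_i(f)+O(\log k)=O(\log k)$.

Every subtree of $T$ is an interval of the depth-first order. The net outflow of $f'-f$ from it is thus $1/K$ times a signed sum of four prefix sums. Its absolute value is $O(\log k)/K\le1$. So there is a vector $r$, supported on $T$ and with entries in $[-1,1]$, such that $2T+r+f'$ is a circulation.

This circulation lies between the integral vectors $T$ and $3T+Kf'$. Hence we can compute an integral circulation $h$ between the same bounds. □

> **Algorithm 2:** MinATSP-Approx$(G,w,B)$
> 1. delete all loops and all edges $e$ with $w(e)\not\le B$
> 2. find a circulation $x\ge0$ with $w(x)\le B$ that sends at least one unit out of every cut; if there is none, report that no tour meets the budgets
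> 3. drop the objectives with $B_i=0$, and scale the others so that $B_i=1$
> 4. compute $T$ and $f$ according to Theorem 2.8(2) with $c=w$ and $\tau=1$
> 5. compute $h$ from $T$ and $2f$ according to Lemma 3.2; return an Euler tour of $h$

**Theorem 3.3.** *Algorithm 2 is a deterministic $O(\log k)$ approximation for $k$-Min-Walk and, after shortcutting, for $k$-Min-ATSP. Its running-time is polynomial in the input size, with $k$ part of the input.*

*Proof.* A tour within the budgets, with loops omitted, survives Line 1 and is feasible in Line 2. So a negative answer is correct. The linear program can be solved in polynomial time by minimum cut separation. Objectives with $B_i=0$ vanish on all remaining edges.

Theorem 2.8 gives $w_i(T)=O(\log k)$ and $w_i(f)=O(1)$. Lemma 3.2 then gives $w_i(h)=O(\log k)$. Since $h$ is an integral circulation that contains a spanning tree, it has an Euler tour through all vertices. □

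To see the lower bound for $k$-Min-Walk in Table 1, take a directed cycle and replace its $j$-th edge by one parallel edge for each item of the $j$-th group. A tour must select an item from every group. By [14], no ratio $O(\log^{1-\varepsilon}k)$ is possible unless NP has quasi-polynomial algorithms.

## 4 Min-STSP

In the symmetric case, the triangle inequality allows a much better ratio. Up to a small additive error, each objective is a metric on only $O(\log k)$ points. Such a metric is close to a combination of cuts, which thinness controls. The additive error is handled by the budgets in Theorem 2.8.

We use Bourgain's theorem [7] in the following form [17]. For every metric $d$ on a set $N$ of at most $m$ points, there is a distribution on the non-empty sets $A\subseteq N$ such that
$$\sigma\cdot\mathbb E\,|d(u,A)-d(v,A)|\ge d(u,v)\qquad\text{for all }u,v\in N,$$
where $\sigma=O(\log m)$. Let $r=\lceil\log_2k\rceil$, let $\sigma=O(\log\log k)$ be the value for $m=4r$, and let $\tau=\min\{1,2(\sigma+1)/r\}$.

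> **Algorithm 3:** MinSTSP-Approx$(G,w,B)$
> 1. find a connected $x$ with $w(x)\le B$; if there is none, report that no tour meets the budgets
> 2. drop the objectives with $B_i=0$, and scale the others so that $B_i=1$
> 3. for each $i$, choose a maximal set $N_i\subseteq V$ with pairwise $w_i$-distances at least $1/r$
> 4. let $\mathcal S$ consist of the cuts induced by the sets $\{v\mid w_i(v,A)\le t\}$, for all $i$, all $\emptyset\ne A\subseteq N_i$, and all $t$
> 5. compute $T$ according to Theorem 2.8(1) with $c_i=\min\{w_i,\tau\}$; double $T$ and shortcut

**Theorem 4.1.** *Algorithm 3 is a deterministic $O(\log\log k)$ approximation for $k$-Min-STSP. Its running-time is polynomial in the input size, with $k$ part of the input.*

*Proof.* A tour within the budgets is feasible in Line 1. Since $x$ supports a unit flow between any two vertices, we have $w_i(e)\le w_i(x)$ for all $e$. So the dropped objectives vanish, and the others satisfy $w_i(e)\le1$.

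For each $i$, there is a spanning tree of $w_i$-weight at most 2, and hence a tour of weight at most 4. Thus $|N_i|\le4r$. It follows that $\mathcal S$ has at most $kn2^{4r}$ members, which is polynomial.

Fix $i$. Using Bourgain's distribution for $N_i$, define
$$\rho(u,v)=\sigma\cdot\mathbb E\,|w_i(u,A)-w_i(v,A)|\qquad\text{for all }u,v\in V.$$
Then $\rho\le\sigma w_i$, and $\rho$ is a non-negative combination of cuts from $\mathcal S$. Hence $\rho(T)=O(\rho(x))=O(\sigma)$.

Every vertex is within distance $1/r$ of $N_i$, so $\rho(u,v)\ge w_i(u,v)-2(\sigma+1)/r$. This implies $w_i\le\rho+c_i$. By Theorem 2.8,
$$w_i(T)\le\rho(T)+c_i(T)=O(\sigma+\tau\log k+\log\log k)=O(\log\log k).\qquad\square$$

We now show that this ratio is nearly optimal. A *label cover* instance consists of a bipartite graph with sides $X$ and $Y$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=xy$ if $\pi_e$ maps the label of $x$ to the label of $y$.

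Moshkovitz and Raz [21] reduce 3SAT instances of size $N$ to label cover, for any $\varepsilon=\varepsilon(N)>0$. The graph has size $\operatorname{poly}(N,1/\varepsilon)$, and $\log|\Sigma|\le(1/\varepsilon)^{O(1)}$. In *yes-instances*, all edges can be satisfied. In *no-instances*, at most an $\varepsilon$ fraction can be satisfied. The reduction is polynomial for the values of $\varepsilon$ that we use.

Let $g$ be a parameter and $\varepsilon=1/(9g^4)$. The next lemma is a form of the agreement soundness used by Feige [11].

**Lemma 4.2.** *We can construct polynomially many $g$-tuples $(e_1,\dots,e_g)$, each consisting of edges $e_j=x_jy$ with a common end $y\in Y$, such that the following holds for no-instances. For any lists $P_x\subseteq\Sigma$ of size at most $2g$, there is a tuple for which the sets $\pi_{e_j}(P_{x_j})$ are pairwise disjoint.*

*Proof.* For $y$ of degree $d\ge1$, choose a prime $p$ between $\max\{d,g\}$ and twice this number. Map $\mathbb F_p$ to the edges at $y$ as evenly as possible. Take the images of the tuples $(a+jb)_{j=1}^g$ for all $a,b\in\mathbb F_p$. In a random such tuple, the entries are pairwise independent, and each entry equals any given edge with probability at most $2/d$.

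Suppose that every tuple contains two intersecting sets. Then, at every $y$, two independent uniformly random edges have intersecting sets with probability at least $1/(2g^2)$. Label each $x$ by a random member of its list. Label each $y$ by choosing a random edge at $y$ and projecting an independent random member of the corresponding list. Empty lists give arbitrary labels. In expectation, this satisfies at least a $1/(8g^4)>\varepsilon$ fraction of the edges, a contradiction. □

Let $\Delta=\lceil\log_2|\Sigma|\rceil$, and let $q=g^{O(1)}$ be a prime with $q>2g^2\Delta$. For a graph $\Gamma$ and $A\subseteq E(\Gamma)$, let $d_A$ be the shortest path metric in which the edges of $A$ have length $g$ and all others have length 1.

**Lemma 4.3.** *There is a graph $\Gamma$ on $m=q^{O(g)}$ vertices that is the union of $q$ edge-disjoint spanning trees $T_a$, $a\in\mathbb F_q$, and has the following property. For every cyclic order of its vertices, there is a set $A$ of at most $m$ edges such that consecutive vertices have $d_A$-distance at least $g$.*

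*Proof.* There are graphs with minimum degree $2q$, girth at least $2g$, and $q^{O(g)}$ vertices [10]. In such a graph, take a minimal set $U$ with $|U|\ge2$ that spans at least $q(|U|-1)$ edges. By the theorem of Nash-Williams and Tutte, it induces a graph with $q$ disjoint spanning trees. Let $\Gamma$ be their union.

Two vertices are joined by at most one path with fewer than $g$ edges. For each consecutive pair that has such a path, put one of its edges into $A$. □

**Theorem 4.4.** *There is a constant $c>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $k$-Min-STSP within $c\log\log k/\log\log\log k$ for all sufficiently large $k$. The same holds for $k$-Min-ATSP.*

*Proof.* Choose $g=\Theta(\log\log N/\log\log\log N)$ small enough that $g,q,m\le(\log N)^{1/8}$. Then $\Gamma$ can be found by exhaustive search. Identify the labels in $\Sigma$ with distinct polynomials over $\mathbb F_q$ of degree less than $\Delta$.

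*Vertices.* Our instance has one copy $(x,a)$ of $V(\Gamma)$ for every $x\in X$ and $a\in\mathbb F_q$. We fix a root in each copy. A metric $d_A$ on a copy is extended to all vertices by mapping every vertex outside the copy to its root.

*Lists.* A *marking* is a family $\mathbf A=(A_a)_{a\in\mathbb F_q}$ of sets of at most $m$ edges of $\Gamma$. The *load* of a label $s$ is $\sum_a|A_a\cap T_{s(a)}|$. Let $P(\mathbf A)$ be the list of labels with load at least $qm/g$.

We claim that $|P(\mathbf A)|<2g$. The sets $\{(a,e)\mid e\in A_a\cap T_{s(a)}\}$ lie in a common set of size at most $qm$. Any two of them share at most $\Delta m$ elements, since two labels agree at fewer than $\Delta$ points. So $2g$ labels from the list would cover at least $2qm-2g^2\Delta m>qm$ elements, which is impossible.

*Objectives.* Consider a tuple from Lemma 4.2 and markings $\mathbf A^1,\dots,\mathbf A^g$ for which the sets $\pi_{e_j}(P(\mathbf A^j))$ are pairwise disjoint. For each such choice, we create an objective. It is the sum, over all $j$ and $a$, of the extended metric $d_{A_a^j}$ of the copy $(x_j,a)$. It satisfies the triangle inequality, and its budget is $6gqm$.

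There are at most $N^{O(1)}2^{gq^2m}=N^{O(1)}$ objectives. By repeating objectives, we may assume $k\ge N$. Then $g=\Theta(\log\log k/\log\log\log k)$.

*Yes-instances.* Let $s_x$ be the label of $x$ in a labeling that satisfies all edges. Visit the copies one after the other, and traverse copy $(x,a)$ in a depth-first order of $T_{s_x(a)}$, starting at the root. In the extended metric $d_A$ of this copy, the tour has weight at most $2(m+g|A\cap T_{s_x(a)}|)$.

Consider any objective. The labels $s_{x_1},\dots,s_{x_g}$ have the same projection, so at most one of them belongs to its list. That label has load at most $qm$, and each of the others has load less than $qm/g$. The weight of the tour is therefore at most $2(gqm+g\cdot2qm)=6gqm$.

*No-instances.* Any tour induces a cyclic order on each copy. Lemma 4.3 turns these orders into one marking for each $x\in X$. Applying Lemma 4.2 to the lists of these markings yields one of our objectives. By the triangle inequality, each of its $gq$ summands contributes at least $gm$. So the tour exceeds this budget by a factor of at least $g/6$.

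Thus, any ratio below $g/6$ decides 3SAT. Symmetric instances are special cases of asymmetric ones. □

## 5 Open Problems

Three questions remain. First, what is the right ratio for $k$-Min-ATSP? The lower bound for $k$-Min-Walk does not carry over to weights that satisfy the triangle inequality, and we cannot exclude a ratio polynomial in $\log\log k$.

Second, can the factor of $\log\log\log k$ between Theorems 4.1 and 4.4 be removed? A better algorithm would have to avoid the loss in Bourgain's theorem, which is tight in general.

Third, can $k$-Min-Walk be approximated within $O(\log k/\log\log k)$, as its undirected counterpart can? Vector scheduling shows that both $\log k$ and $\log k/\log\log k$ occur as thresholds in related online problems [13].
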